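# On Exploring Just Enough: Inverse Optimization for Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest asymptotic regret achievable in a combinatorial semi-bandit is the value of the Graves–Lai program, which has one variable and one constraint for each of exponentially many actions. The known method for solving it needs a solver for budgeted optimization, takes pseudo-polynomial time, and loses a constant factor on bipartite matchings. We give a deterministic fully polynomial approximation scheme for the program over the intersection of any two matroids given by independence oracles. It applies to Gaussian and to Bernoulli rewards, and it covers bipartite matchings, arborescences and paths in acyclic graphs. The approach comes from inverse optimization: enough has been explored exactly when the best action wins by a certain margin, and this margin can be checked on the cycles of an exchange graph. For Gaussian rewards we obtain a learning algorithm that takes polynomial time per round, attains the optimal leading constant, and has a lower-order term that is polynomial in the instance parameters.

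## 1 Introduction

A learner that repeatedly selects a matching, and sees noisy weights only on the edges it selects, must sometimes play matchings that it believes to be inferior. Otherwise it can never rule out that the unobserved edges are better than they appear. The question is how to distribute this exploration at the least cost.

For example, take a cycle with $2k$ edges. It has two perfect matchings; suppose their weights differ by $\Delta$. Under unit Gaussian noise, a learner with horizon $T$ has to play the worse one about $2k\Delta^{-2}\ln T$ times. In a larger graph there are exponentially many inferior matchings, and playing one also gives information about the others. The cheapest adequate plan is the optimum of a convex program due to Graves and Lai [9]. Its value is the best possible coefficient of $\ln T$ in the regret.

We settle the question of whether this program can be solved to any accuracy in polynomial time for bipartite matchings, and more generally for matroid intersection. The answer is yes.

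Our starting point is the work of Daumé, Khuller, Purohit and Sanders [6] on inverse optimization. They show that a common basis beats all others by a fixed margin when its exchange graph has no short cycle. They then express this condition by polynomially many inequalities on distance labels. We show that the Graves–Lai constraints also form a margin condition, with a margin that depends on the competitor, and that both steps extend to it.

### 1.1 Related Work

Combes et al. [4] specialized the Graves–Lai bound to combinatorial semi-bandits. The OSSB algorithm [3] attains such bounds when it is given a solver for the program. Optimistic algorithms such as that of Kveton et al. [12] are efficient, but do not attain the optimal constant in general. For a single matroid the program has a closed form, and Talebi and Proutiere [17] give an efficient optimal algorithm.

The closest work is that of Cuvelier, Combes and Gourdin [5]. They solve the Gaussian program for integer means, in time polynomial in the largest mean. They need a compact description of the action polytope and a solver for linear maximization under a budget constraint. This gives the optimum for $m$-sets and paths. For matchings they use an approximate solver and lose a constant factor.

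Algebraic exact-weight algorithms [14] could replace that solver for matchings, again in pseudo-polynomial time. For general matroids this route is closed, because exact-weight basis has no pseudo-polynomial oracle algorithm even for one matroid [7]. We know of no earlier polynomial-time scheme for matroid intersection, or for matchings with Bernoulli rewards. Efficient algorithms for the different task of identifying the best action appear in [2, 18].

### 1.2 Contribution and Techniques

We prove three results.

1. For Gaussian rewards, a single linear program of polynomial size solves the Graves–Lai program within a factor $1+\varepsilon$ (Theorem 1).
2. The Bernoulli program also has a fully polynomial approximation scheme (Theorem 2).
3. For Gaussian rewards, an algorithm with polynomial time per round attains the Graves–Lai constant, with a finite-time guarantee (Theorem 3).

The main point is that no budgeted problem over bases has to be solved. The constraints hold for all bases exactly when they hold for all cycles of the exchange graph, including cycles that correspond to no basis. A budget can be tracked along walks by layering the graph, as in restricted shortest paths [11].

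Section 2 defines the problem and Section 3 recalls the case of one matroid. Sections 4 and 5 treat Gaussian and Bernoulli rewards. Section 6 gives the learning algorithm, which is analyzed in Appendix A.

## 2 Problem Description

Let $M_1,M_2$ be matroids on a set $E$ of $n$ elements, given by independence oracles. The actions are their common bases, which form a nonempty family $\mathcal B$. We delete every element that lies in no common basis.

Each element $e$ has a mean $\theta_e\in\mathbb R$. The means of a nonempty set $N\subseteq E$ of *noisy* elements are unknown. The other means are known rationals. When the learner plays $B$, it observes an independent sample from $\mathcal N(\theta_e,1)$ for each $e\in B\cap N$.

The *gap* of $B$ is $\Delta(B)=\max_{B'\in\mathcal B}\theta(B')-\theta(B)$. The *regret* $R(T)$ is the expected sum of the gaps of the first $T$ actions. We assume that some gap is positive, since otherwise everything is trivial, and write $\Delta_{\min}$ for the least positive gap.

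Fix an optimal basis $B^*$. Let $U$ be the set of noisy elements that lie in no optimal basis. Given $\theta$, both can be found by weighted matroid intersection.

**Definition 1 (Graves–Lai Program).** An *allocation* is a vector $\alpha\in\mathbb R_{\ge0}^{\mathcal B}$. Its *cost* is $\sum_B\alpha_B\Delta(B)$, and it samples $e$ at rate $w_e=\sum_{B\ni e}\alpha_B$. It is *feasible* if
$$\sum_{e\in B\cap U}\frac{2}{w_e}\le\Delta(B)^2\qquad\forall B\in\mathcal B,\tag{1}$$
where $2/0=\infty$. The least cost of a feasible allocation is $\mathsf{GL}(\theta)$.

An algorithm is *uniformly good* if $R(T)=o(T^a)$ for every $a>0$ and every choice of the unknown means. Every such algorithm satisfies $\liminf_T R(T)/\ln T\ge\mathsf{GL}(\theta)$ [9, 4, 5]. We use this fact only to interpret our upper bounds.

**Lemma 1.** $\mathsf{GL}(\theta)\le 2n^2/\Delta_{\min}$.

*Proof.* For each $e\in U$, take a basis containing $e$ of least gap $h_e\ge\Delta_{\min}$, and add $2n/h_e^2$ to its weight. Then $2/w_e\le\Delta(B)^2/n$ whenever $e\in B\cap U$, so (1) holds. The cost is $\sum_{e\in U}2n/h_e$. ∎

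## 3 A Single Matroid

The known case $M_1=M_2$ [17] shows what to aim for. For $e\in U$, let $h_e$ be the least value of $\theta_x-\theta_e$ over all $x$ such that $B^*-x+e$ is a basis.

For any basis $B$, the elements of $B\setminus B^*$ can be matched to those of $B^*\setminus B$ by such exchanges. Hence $\Delta(B)\ge\sum_{e\in B\cap U}h_e$. The constraints (1) therefore reduce to $w_e\ge2/h_e^2$, and every allocation costs at least $\sum_{e\in U} h_ew_e$. Playing only single exchanges attains this bound, so $\mathsf{GL}(\theta)=\sum_{e\in U}2/h_e$.

With two matroids, single exchanges are replaced by cycles, of which there may be exponentially many.

## 4 Matroid Intersection

**Definition 2 (Exchange Graph).** The directed graph $G$ has vertex set $E$. For $x\in B^*$ and $y\notin B^*$, it has the arc $(x,y)$ if $B^*-x+y$ is a basis of $M_1$, and the arc $(y,x)$ if $B^*-x+y$ is a basis of $M_2$. Vertices have lengths $\ell(x)=\theta_x$ and $\ell(y)=-\theta_y$.

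Cycles are directed and simple, and $\ell(C)$ is the total length of the vertices of $C$. We use two classical facts; see [8] and [16, Chapters 39 and 41]. The second is the zero-margin case of the criterion in [6].

- **(F1)** For each $B\in\mathcal B$, the set $B\triangle B^*$ is a disjoint union of vertex sets of cycles of $G$.
- **(F2)** For any $\lambda\in\mathbb R^E$, the basis $B^*$ has maximum $\lambda$-weight in $\mathcal B$ if and only if $G$ has no negative cycle under the lengths defined by $\lambda$.

In particular, $\ell(C)\ge0$ for every cycle $C$.

Write $\|s\|_X=(\sum_{e\in X}s_e^2)^{1/2}$. Call $s\in\mathbb R^E_{\ge0}$ a *radius vector* if it vanishes on $B^*$. Let $\mathcal S$ be the set of radius vectors with
$$\Delta(B)\ge\|s\|_B\qquad\forall B\in\mathcal B.$$
Decreasing coordinates toward zero preserves membership in $\mathcal S$. Condition (1) says that $\mathcal S$ contains the vector equal to $\sqrt{2/w_e}$ on $U$ and to zero elsewhere.

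**Lemma 2 (Euclidean margin condition).** *A radius vector $s$ lies in $\mathcal S$ if and only if $\ell(C)\ge\|s\|_C$ for every cycle $C$ of $G$.*

*Proof.* **Sufficiency:** Split $B\triangle B^*$ into cycles $C_i$ by (F1). Then
$$\Delta(B)=\sum_i\ell(C_i)\ge\sum_i\|s\|_{C_i}\ge\|s\|_B.$$

**Necessity:** Suppose that $\ell(C)<\sigma:=\|s\|_C$, so that $\sigma>0$. Exchanging along $C$ need not give a common basis, so we change the weights instead. Put $\lambda_e=\theta_e+s_e^2/\sigma$ on $C$ and $\lambda_e=\theta_e$ elsewhere.

The weights on $B^*$ are unchanged, and $C$ now has length $\ell(C)-\sigma<0$. By (F2), some $B\in\mathcal B$ has $\lambda(B)>\theta(B^*)$. Therefore
$$\Delta(B)<\|s\|_{B\cap C}^2/\sigma\le\|s\|_{B\cap C}\le\|s\|_B,$$
and $s\notin\mathcal S$. ∎

### 4.1 Distance labels with a budget

Fix a rational $\gamma\in(0,1)$ and let $Q=\lceil\sqrt n/\gamma\rceil$. We build a graph $H$ on the nodes $(v,j)$, where $v\in E$ and $0\le j\le Q^2$. For each arc $(v,v')$ of $G$ and each integer $a\ge0$ with $j+a^2\le Q^2$, it has an arc
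$$(v,j)\to(v',j+a^2)\quad\text{of length}\quad\ell(v)-as_v/Q.$$

For each $u\in E$, introduce a label $d_u(p)$ for every node $p$ reachable from $(u,0)$. On these nodes we require
$$d_u(u,0)=0,\qquad d_u(p')\le d_u(p)+\operatorname{length}(p,p')\ \text{ for each arc }(p,p'),\qquad d_u(u,j)\ge0.\tag{2}$$
These are $O(n^3Q^3)$ linear constraints in $(s,d)$. Let $\Pi_\gamma$ be the set of radius vectors $s$ for which they have a solution.

**Lemma 3.** $(1-\gamma)\Pi_\gamma\subseteq\mathcal S\subseteq\Pi_\gamma$.

*Proof.* **$\mathcal S\subseteq\Pi_\gamma$:** Let $s\in\mathcal S$. A cycle of $H$ uses only arcs with $a=0$, so its length is nonnegative. We may therefore take $d_u$ to be the true distances from $(u,0)$. These satisfy the first two conditions in (2).

A path from $(u,0)$ to $(u,j)$ projects to a closed walk of $G$. Each step carries an integer $a$, and $\sum a^2\le Q^2$. Split the walk into cycles. By Cauchy–Schwarz and Lemma 2, each cycle $C$ contributes at least $\ell(C)-\|s\|_C\ge0$. Hence $d_u(u,j)\ge0$.

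**$(1-\gamma)\Pi_\gamma\subseteq\mathcal S$:** Let $(s,d)$ satisfy (2), and let $C$ be a cycle with $\sigma=\|s\|_C>0$. For $v\in C$ put $a_v=\lceil(1-\gamma)Qs_v/\sigma\rceil$. Then $\|a\|_C\le(1-\gamma)Q+\sqrt n\le Q$.

Thus for $u\in C$, the cycle lifts to a path of $H$ from $(u,0)$ to some $(u,j)$. Summing (2) along this path gives
$$0\le d_u(u,j)\le\ell(C)-\sum_{v\in C}a_vs_v/Q\le\ell(C)-(1-\gamma)\sigma.$$
The inequality $\ell(C)\ge(1-\gamma)\sigma$ also holds when $\sigma=0$. Now apply Lemma 2. ∎

### 4.2 Allocations as circulations

It remains to remove the exponentially many variables. We use the standard description of the tangent cone of the common basis polytope; see [15] for another recent use of such cones. For a nonnegative circulation $g$ on $G$, let $\varphi_v$ be the flow through $v$. The *cost* of $g$ is $\sum_v\ell(v)\varphi_v$.

**Lemma 4.** *For every allocation there is a circulation of the same cost with $\varphi_y=w_y$ for all $y\notin B^*$. Conversely, from a rational circulation one can compute such an allocation in polynomial time, supported on at most $n+1$ bases.*

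*Proof.* Given $\alpha$, send $\alpha_B$ units around each cycle that (F1) provides for $B$.

Conversely, let $g\ne0$ be a circulation and let $M$ be the sum of its arc values. Define
$$p=\chi_{B^*}+\frac1M\Big(\sum_{y\notin B^*}\varphi_y\chi_y-\sum_{x\in B^*}\varphi_x\chi_x\Big).$$
Give weight $g_{xy}/M$ to $B^*-x+y$ for each arc $(x,y)$ leaving $B^*$, and give the remaining weight to $B^*$. This writes $p$ as a convex combination of bases of $M_1$. By flow conservation, the arcs entering $B^*$ do the same for $M_2$.

By Edmonds' theorem, the intersection of the two base polytopes is the convex hull of the common bases [16, Chapter 41]. Linear optimization over it takes polynomial time. Hence we can write $p$ as a convex combination of at most $n+1$ common bases in polynomial time [10, Theorem 6.5.11].

Multiply the coefficients by $M$ to get $\alpha$. Then $w_y=Mp_y=\varphi_y$ for $y\notin B^*$, and the cost is $M(\theta(B^*)-\theta\cdot p)=\sum_v\ell(v)\varphi_v$. ∎

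### 4.3 The complete program

**Theorem 1.** *Given a rational $\theta$ and $\varepsilon\in(0,1]$, one can deterministically compute a feasible allocation of cost at most $(1+\varepsilon)\mathsf{GL}(\theta)$, supported on at most $n+1$ bases. The time and the number of oracle calls are polynomial in $n$, $1/\varepsilon$ and the encoding length of $\theta$.*

*Proof.* If $U=\emptyset$, return zero. Otherwise scale $\theta$ to be integral. This is harmless because $\alpha$ is feasible for $q\theta$ exactly when $q^2\alpha$ is feasible for $\theta$.

Let $D=\|\theta\|_1$ and $\gamma=1/\lceil8/\varepsilon\rceil$. Let $\Gamma$ consist of the numbers $(1+\gamma)^i/n$, for integers $i\ge0$, that are at most $D$. Solve the following linear program, which has polynomial size:
$$
\begin{aligned}
\min\ &\sum_v\ell(v)\varphi_v\quad\textbf{subject to:}\\
&g\text{ is a nonnegative circulation on }G,\\
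&(s,d)\text{ satisfies (2), and }s_e=0\text{ for }e\notin U,\\
&z_{eb}\ge0,\quad\sum_{b\in\Gamma}z_{eb}=1,\quad s_e=\sum_{b\in\Gamma}b\,z_{eb},\quad\varphi_e\ge\sum_{b\in\Gamma}\frac{2z_{eb}}{b^2}\qquad\forall e\in U.
\end{aligned}
$$

We first bound its value. Let $w^*$ be the rates of an optimal allocation. Every basis that meets $U$ has gap in $[1,D]$. By (1) and Lemma 1, we get $2/D^2\le w_e^*\le2n^2$ for $e\in U$. Thus $\sqrt{2/w_e^*}\in[1/n,D]$.

Round these numbers down to $\Gamma$. The resulting radius vector lies in $\mathcal S\subseteq\Pi_\gamma$. Take the circulation that Lemma 4 gives for the optimal allocation and multiply it by $(1+\gamma)^2$. Together they give a solution of value $(1+\gamma)^2\mathsf{GL}(\theta)$.

Now take an optimal solution of the linear program. By convexity, $\varphi_e\ge2/s_e^2$ on $U$. Convert the circulation by Lemma 4 and divide the resulting allocation by $(1-\gamma)^2$. Its rates satisfy $\sqrt{2/w_e}\le(1-\gamma)s_e$ on $U$, so it is feasible by Lemma 3. Its cost is at most
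$$\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\mathsf{GL}(\theta)\le(1+\varepsilon)\mathsf{GL}(\theta).\qquad∎$$

### 4.4 Matchings, arborescences and paths

Perfect matchings of a bipartite graph, spanning arborescences and spanning trees are families of common bases.

To allow all common independent sets, such as all matchings of a bipartite graph, add $n$ elements of known mean zero. Make them coloops in both matroids, and truncate both matroids to rank $n$.

For $s$–$t$ paths in an acyclic digraph, delete the arcs entering $s$ or leaving $t$. Add a loop of known mean zero at every other vertex. Then select one arc out of each vertex except $t$, and one arc into each vertex except $s$. These are two partition matroid constraints, and their common bases are exactly the paths padded with loops.

## 5 Bernoulli Rewards

Now let each noisy element be Bernoulli with mean $\theta_e\in(0,1)$. Call $\lambda$ *confusing* if it equals $\theta$ outside $U$, satisfies $\theta_e\le\lambda_e<1$ on $U$, and makes $B^*$ suboptimal. The Graves–Lai program [4] replaces (1) by
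$$\sum_{e\in U}w_e\operatorname{kl}(\theta_e,\lambda_e)\ge1\qquad\text{for every confusing }\lambda,\tag{3}$$
where $\operatorname{kl}$ is the Bernoulli relative entropy.

**Theorem 2.** *Theorem 1 also holds for the program with constraints (3).*

*Proof.* Let $q$ be a common denominator of $\theta$. Since $\operatorname{kl}(a,b)\ge(a-b)^2/2$, Cauchy–Schwarz shows that (1) implies (3). By Lemma 1 the optimum is at most $2n^2q$. An allocation of at most that cost has $w_e\le W:=2n^2q^2$ on $U$. Set
$$\eta=1/\lceil20/\varepsilon\rceil,\qquad\tau=\eta/(nW),\qquad\delta=\tau/(4n^2q).$$

**Moving away from 1.** Let $\lambda$ be confusing, and let $C$ be a cycle that is negative under $\lambda$. Cap the coordinates in $U$ at $1-\delta$. This lengthens $C$ by at most $n\delta$. There are two cases.

- Some $e\in C\cap U$ has $\lambda_e\le1-1/(2nq)$. Raise this coordinate by $n\delta$, so that $C$ stays negative. The derivative of $\operatorname{kl}(\theta_e,x)$ is at most $1/(1-x)$, so this divergence grows by at most $4nq\cdot n\delta=\tau$.
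- No such $e$ exists. Setting all of $C\cap U$ to 1 would give $C$ a negative length, hence a length at most $-1/q$. The capped vector gives a length at most $1/(2q)$ larger, so $C$ stays negative.

In both cases we get a confusing vector bounded by $1-\delta$ on $U$, and no divergence has grown by more than $\tau$.

**A finite menu.** On $[\theta_e,1-\delta]$, the function $\operatorname{kl}(\theta_e,\cdot)$ is increasing, $(1/\delta)$-Lipschitz and at most $\ln(1/\delta)$. For each $e\in U$, bisection therefore gives polynomially many rationals $\theta_e=p_{e0}<p_{e1}<\dots<p_{eJ}=1-\delta$, and rationals $k_{ei}$, such that $k_{e0}=0$ and
$$\operatorname{kl}(\theta_e,p_{ei})\le k_{ei}\le(1+\eta)\operatorname{kl}(\theta_e,p_{e,i-1})+\tau\qquad(i\ge1).$$
For each confusing selection $(p_{e,i_e})_{e\in U}$, impose the *menu constraint* $\sum_ew_ek_{e,i_e}\ge1$. These constraints follow from (3).

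Conversely, suppose $w\le W$ satisfies them with right-hand side $1-\eta$. Modify any confusing $\lambda$ as above and round it up to the menu. This gives
$$(1+\eta)\sum_ew_e\operatorname{kl}(\theta_e,\lambda_e)+3\eta\ge1-\eta.$$
Hence $w(1+\eta)/(1-4\eta)$ satisfies (3).

**Separation.** Given $w\ge0$, let $L=n/\eta$. Allow a walk in $G$ to pass through $e\in U$ with length $-p_{ei}$ at a charge of $\lceil Lw_ek_{ei}\rceil$. Other vertices keep their lengths and carry no charge. By dynamic programming, search for a negative closed walk with at most $n$ arcs and total charge less than $L$.

Such a walk contains a negative cycle of charge less than $L$. By (F2), this cycle gives a violated menu constraint, with $i_e=0$ off the cycle.

If there is no such walk, we *accept* $w$. All menu constraints then hold with right-hand side $1-\eta$. Indeed, a confusing selection with a smaller sum would have a negative cycle of charge less than $(1-\eta)L+n=L$.

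**Optimization.** If the largest menu selection is not confusing, then no vector is, and we return zero. Otherwise the optimum lies between $1/(nq\max k_{ei})$ and $2n^2q$.

For each $z$ in a geometric grid of ratio $1+\eta$ on this interval, including both endpoints, consider the circulations of cost at most $z$ whose throughputs satisfy the menu constraints. Run the ellipsoid method [10] with the separation procedure above. As in [1], it either reaches an accepted point or proves that this polyhedron is empty.

By Lemma 4, the polyhedron is nonempty whenever $z$ is at least the optimum. Take the accepted point for the smallest successful $z$, convert it by Lemma 4, and rescale. The total loss is a factor $(1+\eta)^2/(1-4\eta)\le1+\varepsilon$. ∎

## 6 Application: Online Learning with Optimal Regret

We return to Gaussian rewards. Like OSSB [3], our algorithm exploits when a test certifies the empirical optimum, and otherwise follows the Graves–Lai program. It explores in batches, so the computed allocations need not converge.

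Let
$$f(t)=\lceil\ln t+7n\ln(3+\ln t)\rceil,\qquad\gamma(t)=\frac1{20f(t)},$$
where $t$ is the current round. Let $m_e$ be the number of samples of $e\in N$ so far. The estimate $\hat\theta_e$ is their mean, rounded up to a multiple of $1/m_e$. For $e\notin N$, put $\hat\theta_e=\theta_e$.

> **Batch $k$.**
> 1. For each $e\in N$, play a basis containing $e$.
> 2. Apply Theorem 1 to $\hat\theta$ with accuracy $\gamma(t)$. Discard the bases that avoid $U(\hat\theta)$, and call the result $\alpha^k$.
> 3. Play each remaining basis $B$ exactly $\lceil k\min(\alpha_B^k,k)\rceil$ times.
>
> **Algorithm 1.** Run batch 1. Then repeat the following, where $k$ counts the completed batches and $\gamma=\gamma(t)$.
> 1. Find an optimal basis $\hat B$ for $\hat\theta$. Put $r_e=\sqrt{2f(t)/m_e}$ on $N\setminus\hat B$ and $r_e=0$ elsewhere. Choose a rational $s$ with $r/(1-\gamma)\le s\le r/(1-\gamma)^2$.
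> 2. Test whether $s\in\Pi_\gamma$, with $\Pi_\gamma$ built from $\hat\theta$ and $\hat B$. If so, *exploit*: play $\hat B$.
> 3. If the test fails and $k<f(t)$, run batch $k+1$.
> 4. If the test fails and $k\ge f(t)$, *fall back*: play a basis of maximum weight under $\hat\theta+b$. Here $b_e$ is a rational in $[3\sqrt{f(t)/m_e},\,4\sqrt{f(t)/m_e}]$ on $N$ and zero elsewhere.

By Lemma 3 and Theorem 1, each round takes time polynomial in $n$, $\log t$ and the encoding length of $\hat\theta$.

**Theorem 3 (Regret).** *For every $\theta$, Algorithm 1 has $R(T)=O(\ln^3T)$, with a constant depending on the instance. In particular, it is uniformly good. If all optimal bases contain the same noisy elements, then for all $T\ge3$,*
$$R(T)\le\mathsf{GL}(\theta)\ln T+\operatorname{poly}\big(n,1/\Delta_{\min},\|\theta\|_1\big)\,(\ln T)^{5/6}.$$

The hypothesis holds whenever the optimal action is unique, including in the encodings of Section 4.4. On these instances no uniformly good algorithm has a smaller leading constant, whatever its running time.

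We prove the regret bound only for Gaussian rewards. Matchings in non-bipartite graphs are not covered by any of the three theorems.

## Appendix A. Proof of the Regret Bound

Put $c=\max(1,n/\Delta_{\min})$ and $\rho_k=ck^{-1/3}$. Let $D=\|\theta\|_1$, which bounds every gap.

Draw the sequence of samples of each element in advance. Let $\kappa$ be the least integer $k\ge(10c)^3$ with the following property: for every $e\in N$ and every $m\ge k$, the estimate from the first $m$ samples is within $m^{-1/3}$ of $\theta_e$.

For $m\ge1000$, rounding contributes at most $m^{-1/3}/2$. A given pair $(e,m)$ therefore fails with probability at most $2\exp(-m^{1/3}/8)$. A union bound gives
$$\mathbb E[\kappa^3]=O(c^9+n).\tag{4}$$

**Lemma 5.** *The expected number of rounds that exploit a suboptimal basis is $O(n\,\mathbb E[\kappa])$.*

*Proof.* At most $n\kappa$ rounds play a noisy element with $m_e<\kappa$, and only $O(n)$ rounds have $t^2<2f(t)$. Consider any other round $t$ that exploits a suboptimal $\hat B$. The estimates on $\hat B$ are then accurate to within $\Delta_{\min}/(10n)$.

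Put $x_e=\max(\theta_e-\hat\theta_e,0)$. Since $\theta(B^*)-\theta(\hat B)\ge\Delta_{\min}$ and the test passed, Lemma 3 gives
$$\sum_{e\in B^*\setminus\hat B}x_e>\hat\theta(\hat B)-\hat\theta(B^*)\ge\|r\|_{B^*}.$$
By Cauchy–Schwarz,
$$\sum_{e\in N}m_ex_e^2/2\ge f(t).\tag{5}$$
Replace each $x_e$ by $\min(x_e,t)$. This preserves (5) because $t^2\ge2f(t)$.

We bound the probability of (5) by an argument in the style of [13]. Let $u=3+\ln t$. Consider the grid consisting of $0$ and the numbers $t(1-1/u)^i$ for $0\le i\le\lceil2u\ln t\rceil$. It has at most $2u^2$ points. If $x_e\ge1/t$, choose a grid point $\beta_e\in[(1-1/u)x_e,x_e]$. Otherwise put $\beta_e=0$.

Let $Z_e$ be $m_e\theta_e$ minus the sum of the samples of $e$. Estimates are rounded up, so $Z_e\ge m_ex_e$ whenever $x_e>0$. Hence
$$\sum_{e\in N}\big(\beta_eZ_e-\beta_e^2m_e/2\big)\ge(1-u^{-2})f(t)-\frac n2\ge\ln t+6n\ln u-\frac n2-\frac1{12}.$$

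For each fixed $\beta$, the exponential of the left side is a martingale of mean one. By Markov's inequality and a union bound over the grid, (5) has probability at most
$$(2u^2)^n\,u^{-6n}\,e^{n/2+1/12}/t\le\frac1{tu^2}.$$
These bounds sum to $O(1)$. ∎

**Lemma 6.** *There is a set of exceptional rounds, of expected size $O(n)$, with the following property. For every $F$, at most $64nc^2F$ other rounds with $f(t)\le F$ fall back to a suboptimal basis.*

*Proof.* This is the usual analysis of optimism [12]. Call $t$ exceptional if, for some $e\in N$ and $m\le t$, the mean of the first $m$ samples of $e$ is more than $\sqrt{6f(t)/m}$ from $\theta_e$. This has probability at most $2n/t^2$.

In any other fallback round, $|\hat\theta_e-\theta_e|\le b_e$ for all $e$, since $f(t)\ge8$. So the basis $B$ that is played has $\Delta(B)\le2b(B)$. If $B$ is suboptimal, some $e\in B\cap N$ has $b_e\ge\Delta_{\min}/(2n)$, and hence $m_e\le64c^2f(t)$. The round increases this count. ∎

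At most $f(T)$ batches start by round $T$, and batch $k$ lasts $O(nk^2)$ rounds. Together with Lemmas 5 and 6, this proves the first claim of Theorem 3.

From now on, assume that all optimal bases contain the same noisy elements. Let $k\ge\kappa$, so that $\rho_k\le1/10$. At all times after step 1 of batch $k$, every estimate is accurate to within $k^{-1/3}$. The weight difference of any two bases is then accurate to within $\rho_k\Delta_{\min}$.

By the assumption, the optimal bases remain tied under $\hat\theta$. So $\hat\theta$ and $\theta$ have the same optimal bases and the same set $U$. The estimated gaps satisfy
$$(1-\rho_k)\Delta(B)\le\hat\Delta(B)\le(1+\rho_k)\Delta(B).\tag{6}$$

**Lemma 7.** *Let $k\ge\kappa$. Then $(1+\rho_k)^2\alpha^k$ is feasible for $\theta$, the cost of $\alpha^k$ under $\theta$ is at most $(1+10\rho_k)\mathsf{GL}(\theta)$, and $\alpha_B^k\le k$ for all $B$.*

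*Proof.* The first claim follows from (1) and (6).

Similarly, an optimal allocation for $\theta$, divided by $(1-\rho_k)^2$, is feasible for $\hat\theta$. Batch $k$ runs only when $k\le f(t)$, so $\gamma(t)\le\rho_k$. The true cost of $\alpha^k$ is therefore at most
$$\frac{(1+\rho_k)^2}{(1-\rho_k)^3}\mathsf{GL}(\theta)\le(1+10\rho_k)\mathsf{GL}(\theta).$$
By Lemma 1, this is at most $4n^2/\Delta_{\min}$. Every basis in the support meets $U$ and so has gap at least $\Delta_{\min}$. Thus $\alpha_B^k\le4c^2\le k$. ∎

**Lemma 8.** *If the test fails in round $t$ after $k\ge\kappa$ batches, then*
$$\sum_{j=\kappa}^kj(1-4\rho_j)\le f(t)+1.\tag{7}$$

*Proof.* Let $w^j$ be the rates of $\alpha^j$, and put $\Lambda=\sum_{j=\kappa}^kj(1+\rho_j)^{-2}$. By Lemma 7, $m_e\ge\sum_{j=\kappa}^kjw_e^j$ on $U$. So $m/\Lambda$ dominates a convex combination of the feasible rate vectors $(1+\rho_j)^2w^j$.

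The constraints (1) are convex, so $m/\Lambda$ satisfies them. This means that
$$\|r\|_B^2\le f(t)\Delta(B)^2/\Lambda\qquad\forall B\in\mathcal B.$$

Since the test failed, Lemma 3 and (6) give a basis $B$ with $\|r\|_B>(1-\gamma)^2(1-\rho_k)\Delta(B)$. This basis meets $U$, so its gap is positive. Combining the two inequalities,
$$\Lambda(1-\rho_k)^2<f(t)(1-\gamma)^{-4}\le f(t)+1.$$
Finally, $(1-\rho_k)^2(1+\rho_j)^{-2}\ge1-4\rho_j$ for $\kappa\le j\le k$. ∎

*Proof of the second claim of Theorem 3.* A fallback round has a failed test and $f(t)\le k$. If $k>\kappa$, the last two terms of (7) would give $0.6(2k-1)\le k+1$, which is false for $k\ge1000$. So every fallback round has $f(t)\le\kappa$. By Lemmas 5 and 6, all rounds outside batches contribute $O(Dnc^2\,\mathbb E[\kappa])$ to the regret.

Let $K$ be the number of batches started by round $T$. If $K>\kappa$, then (7) holds with $k=K-1$ and some $t\le T$. In every case we get
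$$K=O\big(\kappa+\sqrt{f(T)}\big),\qquad\sum_{j=\kappa}^Kj\le f(T)+O(cK^{5/3}).$$

The batches before $\kappa$ cost $O(nD\kappa^3)$ in total. By Lemma 7, a batch $j\ge\kappa$ costs at most $j(1+10\rho_j)\mathsf{GL}(\theta)+(2n+1)D$. The last term pays for step 1 and for rounding up. All batches together therefore cost at most
$$\mathsf{GL}(\theta)f(T)+O\big(nD(\kappa^3+K)+c\,\mathsf{GL}(\theta)K^{5/3}\big).$$
Take expectations, and apply (4), Lemma 1 and the bound $f(T)=\ln T+O(n(\ln T)^{5/6})$. This gives the claim. ∎
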